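\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\noindent{\bf Proof.}\enspace}{\hfill$\square$\medskip}
\def\Ex{\mathbf{E}}
\def\dd{\mathrm{d}}

\begin{document}

\title{On the linear transformation in goodness-of-fit tests based on a minimum distance estimator: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben Abdeddaiem constructed a linear transformation that turns the limit of a
goodness-of-fit statistic, computed with a minimum distance estimator, into a
Wiener process. We show that its coefficients are the solution of two linear
algebraic equations. The theorem then follows from one covariance calculation,
which needs only the isometry of Wiener integrals.
\end{abstract}

\section{Introduction}

This note concerns the central step in the construction of asymptotically
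distribution free (ADF) goodness-of-fit tests: the passage from the Gaussian
limit of the basic statistic to a Wiener process.

For an i.i.d.\ sample and a simple hypothesis, the empirical process tends to a
Brownian bridge, and the Cram\'er-von Mises test is ADF. Estimation of a
parameter adds to the limit a term that depends on the model (Darling
\cite{Dar}). For a diffusion with small noise the limit can be brought to the
form
\begin{equation}
\label{U}
U(\nu)=W(\nu)-\xi\int_0^\nu h(r)\,\dd r,\qquad
\xi=\int_0^1 g(r)\,\dd W(r),\qquad 0\le\nu\le1,
\end{equation}
where $W$ is a Wiener process and $\int_0^1g^2\,\dd r=1$. The maximum likelihood
estimator (MLE) gives $g=h$. Then $U$ is turned into a Wiener process by the
transformation of Khmaladze \cite{Kh}; see Kutoyants \cite{Ku}. The minimum
distance estimator (MDE) gives two different functions. For this case Ben
Abdeddaiem \cite{BA} found an explicit transformation $L$ such that $L[U]$ is a
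Wiener process. This is the main theorem of \cite{BA}, and it is Theorem
\ref{T1} below.

The proof in \cite{BA} adapts the one given for $g=h$ by Kleptsyna and Kutoyants
\cite{KK}. One solves a Fredholm equation on each interval $[0,t]$, builds a
martingale from the solution, proves an identity for its variance, normalizes
the martingale and differentiates the solution in $t$. The variance identity
takes several pages of expansions in \cite{BA}. It has a short general proof
\cite[Lemma 3.2]{CCK}, but the other stages remain. A second route, on intervals
$[0,\tau]$ with $\tau<1$, is offered by the innovation theory of Shepp \cite{Sh},
Hitsuda \cite{Hi} and Kailath \cite{Ka}, reviewed in \cite[Section 2.1]{CCK}.
There the kernel is determined by a Wiener-Hopf equation, and the Wiener
property comes from the equivalence of Gaussian measures and Girsanov's theorem.

Our proof uses no integral equation, martingale argument or change of measure,
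and nothing is differentiated. After a common factor is cancelled, the two
coefficients of $L$ solve the $2\times2$ system \eqref{sys}. The second equation
of this system removes $\xi$ from $L[U]$. The two equations together show that
the covariance of $L[U]$ is $t\wedge s$.

Two ingredients have known models. The expression of $L[U]$ through $W$ in Step 2
extends the familiar one for Khmaladze's transformation, recalled in Section
\ref{MLE}. The covariance criterion of Step 3 is standard; for Volterra kernels
it is the self-reproducing property, see Alili and Wu \cite[formula (7)]{AW}.
Both are derived below.

Section \ref{BS} recalls the origin of \eqref{U}. Section \ref{LT} contains the
whole proof and can be read on its own. Section \ref{VF} extends it to
vector-valued $g$ and $h$, a case set aside in \cite{BA} because of the size of
the formulas. The convergence of the empirical test statistic
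\cite[Theorem 2]{BA} is a separate question, which we do not treat.

\section{Basic statistic}
\label{BS}

Under the null hypothesis of \cite{BA}, the observed process $X_t$,
$0\le t\le T$, is a diffusion with a smooth drift $S(\vartheta,x)>0$ and
diffusion coefficient $\varepsilon^2$. Let $x_t=x_t(\vartheta)$ be its trajectory
for $\varepsilon=0$. The MDE $\vartheta^*_\varepsilon$ minimizes
$\int_0^T(X_t-x_t(\vartheta))^2\dd t$. According to \cite[Section 3]{BA}, the
statistic
\[
u_\varepsilon(t)=\frac{X_t-x_t(\vartheta^*_\varepsilon)}
{\varepsilon\,S(\vartheta^*_\varepsilon,X_t)}
\]
has a Gaussian limit $u(t)$ as $\varepsilon\to0$, and
$U(t/T)=T^{-1/2}\int_0^tS(\vartheta,x_s)\,\dd u(s)$ is of the form \eqref{U} with
\begin{equation}
\label{gh}
h(r)=C_1\,\dot S(\vartheta,x_{rT}),\qquad
g(r)=\frac{C_2}{S(\vartheta,x_{rT})}\int_r^1S(\vartheta,x_{zT})\,\dot x_{zT}\,\dd z .
\end{equation}
The dot stands for $\partial/\partial\vartheta$, and $C_1,C_2$ are positive
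constants. The proof does not use \eqref{gh}: from now on $g$ and $h$ are
arbitrary continuous functions on $[0,1]$.

\section{Linear transformation}
\label{LT}

For a continuous deterministic function $f$, the integral with respect to the
process \eqref{U} is
\[
\int_0^rf\,\dd U=\int_0^rf\,\dd W-\xi\int_0^rfh\,\dd q,
\]
where the Wiener integral is taken in its version continuous in $r$. As in
\cite{BA}, let
\begin{gather*}
I_1=\int_0^rg^2\,\dd q,\qquad I_2=\int_0^rgh\,\dd q,\qquad I_3=\int_0^rh\,\dd q,\\
I_4=\int_0^rh^2\,\dd q,\qquad I_5=\int_0^rg\,\dd q .
\end{gather*}
The transformation involves three functions $\varphi_1,\varphi_2,\psi_2$ of $r$.
They are defined in \cite[Section 4]{BA} as sums of 38, 44 and 30 monomials in
$I_1,\dots,I_5$, $g=g(r)$ and $h=h(r)$. We list the same monomials, sorted
according to whether they contain $I_3$, $I_5$ or neither:
\begin{equation}
\label{phi}
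\begin{aligned}
\varphi_2&=p_1+I_3\,p_2+I_5\,p_3,\\
\varphi_1&=p_2+I_3\,p_4+I_5\,p_5,\\
\psi_2&=p_3+I_3\,p_5+I_5\,p_6,
\end{aligned}
\end{equation}
where
\begin{align*}
p_1&=1-4I_2+6I_2^2-4I_2^3+I_2^4\\
&\quad+2I_4(1-2I_2+I_2^2-I_1+2I_1I_2-I_1I_2^2)+I_4^2(1-2I_1+I_1^2),\\
p_2&=g\,[1-3I_2+3I_2^2-I_2^3+I_4(1-I_1-I_2+I_1I_2)]\\
&\quad-h\,[1-2I_2+I_2^2-I_1+2I_1I_2-I_1I_2^2+I_4(1-2I_1+I_1^2)],\\
p_3&=h\,[1-3I_2+3I_2^2-I_2^3+I_4(1-I_1-I_2+I_1I_2)]\\
&\quad+g\,I_4[1-2I_2+I_2^2+I_4(1-I_1)],\\
p_4&=g^2(1-2I_2+I_2^2)-2gh\,(1-I_1-I_2+I_1I_2)+h^2(1-2I_1+I_1^2),\\
p_5&=g^2I_4(1-I_2)+gh\,[1-2I_2+I_2^2-I_4(1-I_1)]\\
&\quad-h^2(1-I_1-I_2+I_1I_2),\\
p_6&=g^2I_4^2+2gh\,I_4(1-I_2)+h^2(1-2I_2+I_2^2).
\end{align*}

\begin{theorem}[Ben Abdeddaiem \cite{BA}]
\label{T1}
Let $g$ and $h$ be continuous on $[0,1]$, with $\int_0^1g^2\,\dd q=1$ and
$\varphi_2>0$ on $[0,1)$. Then
\begin{equation}
\label{L}
L[U](\nu)=U(\nu)+\int_0^\nu\!\!\int_0^r
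\frac{\varphi_1(r)\,h(q)+\psi_2(r)\,g(q)}{\varphi_2(r)}\,\dd U(q)\,\dd r,
\quad 0\le\nu\le1,
\end{equation}
is a Wiener process.
\end{theorem}

Since $\varphi_2(1)$ may be zero, the outer integral at $\nu=1$ means the limit
as $\nu\uparrow1$. We prove that this limit exists almost surely.

\medskip
\begin{pf}
Write $w_\nu=L[U](\nu)$. In Steps 1--3 we study $w$ on $[0,1)$.

\medskip
\textbf{\textit{Step 1: a common factor.}} Put
\[
a=1-I_2,\qquad b=I_4,\qquad c=1-I_1=\int_r^1g^2\,\dd q,
\]
\[
K=a^2+bc,\qquad P=ag-ch,\qquad R=ah+bg .
\]
The brackets in $p_1,\dots,p_6$ consist of expanded products of $a,b,c$:
\begin{align*}
p_1&=a^4+2a^2bc+b^2c^2=K^2, & p_4&=a^2g^2-2ac\,gh+c^2h^2=P^2,\\
p_2&=(a^3+abc)g-(a^2c+bc^2)h=KP, & p_5&=ab\,g^2+(a^2-bc)gh-ac\,h^2=PR,\\
p_3&=(a^3+abc)h+b(a^2+bc)g=KR, & p_6&=b^2g^2+2ab\,gh+a^2h^2=R^2.
\end{align*}
With $Q=K+I_3P+I_5R$, the definitions \eqref{phi} become
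\[
\varphi_2=QK,\qquad\varphi_1=QP,\qquad\psi_2=QR .
\]
As $\varphi_2>0$, neither $Q$ nor $K$ vanishes on $[0,1)$. Hence $\alpha=P/K$
and $\beta=R/K$ are continuous there, and
\begin{equation}
\label{red}
w_\nu=U(\nu)+\int_0^\nu\left(\alpha(r)\int_0^rh\,\dd U
+\beta(r)\int_0^rg\,\dd U\right)\dd r .
\end{equation}
By Cramer's rule, $\alpha$ and $\beta$ solve the system
\begin{equation}
\label{sys}
a\alpha+c\beta=g,\qquad a\beta-b\alpha=h .
\end{equation}

\textbf{\textit{Step 2: elimination of $\xi$.}} Since
$\int_0^rg\,\dd W=\xi-\int_r^1g\,\dd W$, we have
\begin{equation}
\label{two}
\int_0^rh\,\dd U=\int_0^rh\,\dd W-b(r)\,\xi,\qquad
\int_0^rg\,\dd U=a(r)\,\xi-\int_r^1g\,\dd W .
\end{equation}
So $\xi$ enters the integrand of \eqref{red} with the coefficient
$a\beta-b\alpha=h$, and this cancels the term $-\xi\int_0^\nu h\,\dd r$ of
$U(\nu)$. What is left is
\begin{equation}
\label{wY}
w_\nu=W(\nu)+\int_0^\nu Y(r)\,\dd r,\qquad
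Y(r)=\alpha(r)\int_0^rh\,\dd W-\beta(r)\int_r^1g\,\dd W .
\end{equation}
The process $Y$ is continuous, and its Riemann sums are Wiener integrals.
Therefore $w$ is a continuous centered Gaussian process.

\medskip
\textbf{\textit{Step 3: the covariance.}} We have
$Y(r)=\int_0^1A(r,v)\,\dd W(v)$, where
\[
A(r,v)=\alpha(r)h(v)\ \text{ for }v\le r,\qquad
A(r,v)=-\beta(r)g(v)\ \text{ for }v>r .
\]
This kernel is bounded on $[0,\tau]\times[0,1]$ for each $\tau<1$. For $t,s<1$,
Fubini's theorem and the isometry of Wiener integrals give
\begin{gather*}
\Ex\,w_tw_s=t\wedge s+\int_0^t\!\!\int_0^sD(r,q)\,\dd q\,\dd r,\\
D(r,q)=A(r,q)+A(q,r)+\int_0^1A(r,v)A(q,v)\,\dd v .
\end{gather*}
Let $q<r$. Split the last integral at $q$ and $r$, and note that
$\int_q^rgh\,\dd v=a(q)-a(r)$. Then
\begin{align*}
D(r,q)&=\alpha(r)h(q)-\beta(q)g(r)\\
&\quad+\alpha(r)\alpha(q)\,b(q)-\alpha(r)\beta(q)\,[a(q)-a(r)]
+\beta(r)\beta(q)\,c(r)\\
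&=\alpha(r)\,\bigl[h+b\alpha-a\beta\bigr](q)
+\beta(q)\,\bigl[a\alpha+c\beta-g\bigr](r)=0
\end{align*}
by \eqref{sys}. As $D$ is symmetric, it vanishes off the diagonal. Thus
$\Ex\,w_tw_s=t\wedge s$, and $w$ is a Wiener process on $[0,1)$.

\medskip
\textbf{\textit{Step 4: the endpoint.}} On $[0,1)$ the continuous process $w$ has
the law of $W$, so its paths are almost surely uniformly continuous. They have a
limit as $\nu\uparrow1$, and with this value at $1$ we get a Wiener process on
$[0,1]$. Since $U$ is continuous at $1$, the outer integral in \eqref{L}
converges, and the added value is $L[U](1)$.
\end{pf}

\textbf{Remark.} Steps 2--4 use only that $\alpha,\beta$ are continuous solutions
of \eqref{sys}, with $c=\int_r^1g^2\,\dd q$. Hence \eqref{red} is a Wiener process
whenever $K>0$ on $[0,1)$, whatever the sign of $\varphi_2$. This condition is
mild. Indeed, $b,c\ge0$, and $b(r)=0$ forces $a(r)=1$. So $K(r)=0$ means
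$a(r)=c(r)=0$, that is,
\[
g=0\ \text{ on }[r,1]\qquad\text{and}\qquad\int_0^1gh\,\dd q=1 .
\]
For the functions \eqref{gh}, the first equality would give $\dot x_t=0$ on
$[rT,T]$. For the MDE it is therefore enough that $\dot x_T\ne0$.

\section{The case of vector functions}
\label{VF}

Let now $g,h:[0,1]\to\mathbb{R}^d$ be continuous, $\xi=\int_0^1g\,\dd W$ and
$U(\nu)=W(\nu)-\int_0^\nu h(r)^\top\xi\,\dd r$. The coefficients become
$d\times d$ matrices:
\[
a(r)=\mathrm{Id}-\int_0^rgh^\top\dd q,\qquad
b(r)=\int_0^rhh^\top\dd q,\qquad c(r)=\int_r^1gg^\top\dd q .
\]

\begin{theorem}
\label{T2}
If $c(r)$ is positive definite for all $r<1$, then the system
\[
a\alpha+c\beta=g,\qquad a^\top\beta-b\alpha=h
\]
has a unique solution at each $r<1$, and
\[
U(\nu)+\int_0^\nu\left(\alpha(r)^\top\!\int_0^rh\,\dd U
+\beta(r)^\top\!\int_0^rg\,\dd U\right)\dd r,\qquad0\le\nu\le1,
\]
is a Wiener process.
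\end{theorem}

\begin{pf}
Fix $r<1$. A solution of the homogeneous system satisfies
\[
0=\beta^\top(a\alpha+c\beta)-\alpha^\top(a^\top\beta-b\alpha)
=\beta^\top c\beta+\alpha^\top b\alpha .
\]
So $\beta=0$ and $h(q)^\top\alpha=0$ for almost all $q\le r$. Then
$a\alpha=\alpha$, and the first equation gives $\alpha=0$. The matrix of the
system is thus invertible, and the solution is continuous on $[0,1)$.

Formulas \eqref{two} hold as written, and $\xi$ cancels because
$(a^\top\beta-b\alpha)^\top\xi=h^\top\xi$. In Step 3 the kernel $A(r,v)$ equals
$\alpha(r)^\top h(v)$ for $v\le r$ and $-\beta(r)^\top g(v)$ for $v>r$. For $q<r$
the same splitting gives
\[
D(r,q)=\alpha(r)^\top\bigl[h+b\alpha-a^\top\beta\bigr](q)
+\beta(q)^\top\bigl[a\alpha+c\beta-g\bigr](r)=0 .
\]
Step 4 is unchanged.
\end{pf}

For example, take continuous scalar functions $g_0,h_0$ and a Brownian bridge
$B(t)=W(t)-tW(1)$. The process $B(t)-\int_0^1g_0\,\dd B\int_0^th_0\,\dd s$, which
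arises for i.i.d.\ observations, corresponds to
$g=(1,\,g_0-\int_0^1g_0\,\dd s)^\top$ and $h=(1,h_0)^\top$. Theorem \ref{T2}
applies if $g_0$ is not constant on any interval $[r,1]$ with $r<1$.

\section{The case of MLE}
\label{MLE}

Return to $d=1$, and let $g=h$ with $\int_0^1h^2\,\dd q=1$ and $c>0$ on $[0,1)$.
Then $a=c$ and $b=1-c$, so that $K=c$, $\alpha=0$ and $\beta=h/c$. Formulas
\eqref{red} and \eqref{wY} read
\[
w_\nu=U(\nu)+\int_0^\nu\frac{h(r)}{c(r)}\int_0^rh\,\dd U\,\dd r
=W(\nu)-\int_0^\nu\frac{h(r)}{c(r)}\int_r^1h\,\dd W\,\dd r .
\]
These are the two usual forms of Khmaladze's transformation \cite{Kh,KK}.

This case also shows that the condition $K>0$ is strictly weaker than
$\varphi_2>0$. For $g(r)=h(r)=2-3r$ we have $\int_0^1h^2\,\dd q=1$ and $K=c>0$ on
$[0,1)$, while $Q=c+I_5h\to-1/2$ as $r\uparrow1$. So $\varphi_2=QK$ is negative
near $1$, and yet \eqref{red} is a Wiener process.

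\end{document}
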